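# Selfish Traps and Noisy Equilibrium Selection in Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated play of a game whose shared constraints must hold in every round. The online feasible point method, best responses and alternating gradient descent are all *selfish*: no player moves against its own gradient. We determine how many shared resources such play can handle. With one resource, selfish feasible play can reach a generalized Nash equilibrium in every strongly monotone game. With two, there is a strongly monotone game with a region from which no selfish feasible path ever approaches an equilibrium, whatever the players know or communicate. We then show that logit noise removes this obstruction and also selects among the equilibria. Each player sees only its own gradient and its own current feasible set. Yet, in every smooth game on every convex body, small noisy steps track the centralized dynamics of Rosen, in which all players face common prices. In strongly monotone games, play concentrates in polynomial time at Rosen's normalized equilibrium, whose weights are the players' logit precisions.

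## 1 Introduction

This work asks what self-interested players can achieve when they share constraints that may never be violated. The setting is a repeatedly played *generalized Nash equilibrium problem* (GNEP), where the actions available to player $i$ depend on the actions $x^{(-i)}$ of the others. Sachs, Hadiji, van Erven and Staudigl (2024) introduced an online feasible point method (online FPM) for this setting. They proved convergence to a generalized Nash equilibrium (GNE) for *benign* problems, which have a unique GNE, located in the interior. They asked for which further classes convergence can be guaranteed.

A second question arises as soon as a shared constraint is active. There is then typically a continuum of GNE, even in strongly monotone games. The literature usually singles out the *normalized* or *variational* equilibria of Rosen (1965), at which the players' Lagrange multipliers agree up to fixed weights. It is not clear why players who never exchange prices should arrive at such a point.

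We address both questions. Our contributions are the following.

1. We find the limit of selfish feasible play. With one shared resource, a selfish method converges in every strongly monotone game (Theorem 3.1). With two, every selfish method can fail (Theorem 3.2). In particular, no choice of step sizes or desired sets extends the online FPM to all strongly monotone games.
2. We analyze a memoryless logit rule in which a player uses only its gradient and its current feasible set. In every smooth game, monotone or not, play follows Rosen's jointly projected gradient dynamics, with an explicit error bound (Theorem 5.1). The boundary of the constraint set need not be smooth.
3. We prove that this noise selects normalized equilibria. In any game, they are the only points at which long-run play can concentrate (Corollary 6.1). In strongly monotone games, the time-averaged squared distance to the normalized equilibrium falls to the order of the noise level in polynomial time (Theorem 5.2).

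**Practical Relevance.** Users of a capacity-limited network often learn only how much they may take at present. Models of such systems commonly predict the variational equilibrium, as if an operator charged congestion prices. Our results give conditions under which this prediction is correct without an operator.

**Related Work.** GNEPs go back to Debreu (1952). Most algorithms for shared constraints use common multipliers (Yi and Pavel, 2019; Tatarenko and Kamgarpour, 2019) or subproblems over the joint constraint set (Latafat et al., 2026). Tatarenko et al. (2026) avoid multipliers but work with the constraint functions. Yin et al. (2026) use private multipliers for linear equality constraints, and their limit depends on the initialization. These works design algorithms. We ask what myopic behavior produces by itself. Kulkarni and Shanbhag (2012) study the variational equilibrium as a static refinement, and Hall et al. (2026) select equilibria by fairness.

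Selection by noise is classical (Foster and Young, 1990; Blume, 1993). It has been studied in depth for bargaining over one resource (Nash, 1953; Young, 1993; Hwang et al., 2018). Our small-step regime is that of noisy directional learning (Anderson et al., 2004). For potential games, logit selection can be read off a Gibbs measure. Our games have no potential, and we know of no earlier dynamic selection theorem for general convex shared constraints.

Several ideas come from sampling. Our rule is a blockwise version of the proximal sampler (Lee et al., 2021; Kook et al., 2024). Diaconis et al. (2012) showed that the Neumann boundary condition governs reversible small-step Gibbs/Metropolis chains on polytopes. Bubeck et al. (2018) analyze Langevin steps with a joint projection. Our boundary estimate uses multiscale shells as in Narayanan et al. (2023), and is closest to the routing through homothetic shells of Fernandez (2026). The new analytic step is a Lyapunov inequality, combining distance and entropy, for a non-reversible chain with unknown stationary law.

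**Outline.** Section 2 defines the problem and Section 3 treats selfish play. Section 4 introduces the noisy rule, Section 5 gives its guarantees, and Section 6 relates them to regret. Proofs are in the appendices.

**Notation.** Subscripts index rounds and bracketed superscripts index players. We write $[n]=\{1,\dots,n\}$. The norm is Euclidean, $\mathrm B(x,a)$ is a closed ball, and $\mathrm{KL}$ is relative entropy. The symbols $c$, $C$, $\lesssim$ and $O(\cdot)$ involve only absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

## 2 Generalized Nash Equilibrium Problem

### 2.1 Setting

Player $i\in[n]$ controls $x^{(i)}\in\mathbb R^{d^{(i)}}$ and has loss $\nu^{(i)}$. Let $d=\sum_i d^{(i)}$. The joint action must lie in $\mathfrak C\subset\mathbb R^d$, so the feasible set of player $i$ is
$$\mathcal X^{(i)}(x^{(-i)})=\{z:(z,x^{(-i)})\in\mathfrak C\}.$$
Fix weights $w^{(i)}>0$ and let $F(x)=\big(w^{(i)}\nabla_{x^{(i)}}\nu^{(i)}(x)\big)_{i\in[n]}$.

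**Assumption 2.1.**

1. $\mathfrak C$ is compact and convex, has diameter $D$, and contains a ball of radius $r>0$. We set $\kappa=D/r$.
2. For each $x\in\mathfrak C$, the function $\nu^{(i)}(\cdot,x^{(-i)})$ is convex and differentiable on $\mathbb R^{d^{(i)}}$.
3. On $\mathfrak C$, the map $F$ is $L$-Lipschitz and $\|F\|\le G$. We enlarge $G$ so that $G\ge LD$.

**Definition 2.1 (Equilibria).** A point $x\in\mathfrak C$ is an *$\epsilon$-GNE* if no player can lower its loss by more than $\epsilon$ within $\mathcal X^{(i)}(x^{(-i)})$. For $\epsilon=0$ it is a *GNE*. It is a *normalized equilibrium* for the weights $w$ if $\langle F(x),y-x\rangle\ge0$ for all $y\in\mathfrak C$.

Normalized equilibria exist and are GNE (Rosen, 1965). Equal weights give the variational equilibria. Normalized equilibria are exactly the rest points of
$$\dot u(\tau)\in-F(u(\tau))-N_{\mathfrak C}(u(\tau)),\tag{Rosen}$$
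where $N_{\mathfrak C}$ is the normal cone. The normal vector plays the role of a common price. From each point of $\mathfrak C$, this inclusion has a unique solution, and the solution is $G$-Lipschitz (Brézis, 1973).

### 2.2 Relation to benign problems

The game is *$\mu$-strongly monotone* if $\mu>0$ and
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in\mathfrak C.\tag{1}$$
It is *monotone* if (1) holds with $\mu=0$, and *strictly monotone* if the left side is positive for $x\ne y$. Every game satisfies (1) with $\mu=-L$.

Theorem 5.2 needs (1) only when $y$ is the normalized equilibrium. Under Assumption 2.1, this covers the benign problems of Sachs et al. (2024). Their equilibrium $u$ has $F(u)=0$, and their angle and growth conditions, with constants $\delta$ and $\Delta$, give (1) at $y=u$ with $\mu=\delta\Delta\min_i w^{(i)}$.

## 3 Selfish Feasible Play: One Resource versus Two

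**Definition 3.1 (Selfish path).** A sequence $x_0,x_1,\ldots$ in $\mathfrak C$ is a *selfish path* if
$$\big\langle\nabla_{x^{(i)}}\nu^{(i)}(x_t),\,x^{(i)}_{t+1}-x^{(i)}_t\big\rangle\le0\qquad\text{for all }i\text{ and }t.$$

By convexity, this allows every move that does not increase the mover's loss against $x_t^{(-i)}$. It also allows gradient steps of any length, projected onto any closed convex set containing the current action. The online FPM, alternating gradient descent and feasible better-response dynamics therefore all generate selfish paths. Information, memory, randomization and the order of moves are unrestricted.

Without shared constraints, projected gradient descent gives a convergent selfish path in every strongly monotone game. One shared resource can also be handled.

**Theorem 3.1 (One resource).** *Let $\mathcal Y=\prod_i\mathcal Y^{(i)}$ be a product of compact convex sets, let the functions $c^{(i)}$ be convex and Lipschitz, and let*
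$$\mathfrak C=\Big\{x\in\mathcal Y:\sum_i c^{(i)}(x^{(i)})\le b\Big\}.$$
*Suppose $F$ is Lipschitz and strongly monotone on $\mathcal Y$. From every $x_0\in\mathfrak C$ there is a selfish path converging to a GNE. Apart from the problem constants, the players need to share only the unused amount of the resource in each round.*

The method slowly raises individual caps on consumption; see Appendix A.1. Describing GNE through such caps is related to the parametrizations of Nabetani et al. (2011).

**Theorem 3.2 (Two resources).** *Consider four players with scalar actions and*
$$\mathfrak C=\{x\ge0:\ x^{(1)}+x^{(3)}\le1,\ \ x^{(2)}+x^{(4)}\le1\},\qquad \mathcal T=\{x\in\mathfrak C:\max_i x^{(i)}\ge4/5\}.$$
*There are cubic polynomial losses, forming a $1$-strongly monotone game with unit weights, and a constant $\epsilon_0>0$ such that:*

1. *every selfish path that enters $\mathcal T$ stays in $\mathcal T$ forever;*
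2. *$\mathcal T$ contains no $\epsilon_0$-GNE.*

The proof is in Appendix A.2. The theorem excludes convergence to any GNE, normalized or not. Both properties survive small uniform perturbations of the gradients. The trap has positive volume, so in $k$ independent copies of the game, all but an exponentially small fraction of the initial points are trapped.

## 4 Noisy Feasible Play: Algorithm

By Theorem 3.2, a player must sometimes give up a resource that it wants. We show that random errors are enough to make this happen.

Player $i$ has logit precision $\beta w^{(i)}$. When it revises, it perceives its current action with an error of size $h$. It then makes a logit choice among its feasible actions, with a quadratic cost for moving away from the perceived action.

> **Algorithm 1: Noisy Feasible Play**
>
> **Input:** $\beta,h>0$ and a random point $x_0\in\operatorname{int}\mathfrak C$.
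>
> For $t=0,1,\ldots$, a uniformly random player $i$ revises, and the others keep their actions.
>
> 1. Observe $g=\nabla_{x^{(i)}}\nu^{(i)}(x_t)$ and the set $\mathcal X^{(i)}(x_t^{(-i)})$.
> 2. Draw $y\sim\mathcal N(x_t^{(i)},h^2\mathrm{Id})$.
> 3. Draw $x_{t+1}^{(i)}$ from $\mathcal X^{(i)}(x_t^{(-i)})$ with density proportional to
> $$z\mapsto\exp\Big(-\beta w^{(i)}\langle g,z\rangle-\frac{\|z-y\|^2}{2h^2}\Big).$$

Set $\eta=\beta h^2$. Step 3 samples a Gaussian centered at $y-\eta w^{(i)}g$, conditioned on the player's feasible set. Thus $\eta$ is a step size.

Every iterate is feasible, and almost surely interior. A player does not know $\mathfrak C$, the other actions, or its own index. The random order can be produced by independent Poisson clocks.

## 5 Noisy Feasible Play: Convergence and Selection

Let $H_0$ be the relative entropy of the law of $x_0$ with respect to the uniform law on $\mathfrak C$. If $x_0$ is uniform on a ball of radius $a$ in $\mathfrak C$, then $H_0\le d\log(D/a)$. Define
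$$\theta=3\kappa\,\beta hG\sqrt{n\big(d+\log(D/h)\big)},\qquad \varepsilon=\sqrt\theta+\frac{d}{\beta GD}.$$

**Assumption 5.1.** $h\le D/2$, $\ \beta GD\ge\max(d,H_0)$, and $\theta\le1/40$.

Thus the precision is high, and $h$ is small compared with $1/\beta$. This is the usual diffusion scaling. Noise dominates a single step, but away from the boundary it adds a variance of only about $2/\beta$ per coordinate over $n/\eta$ rounds. Assumptions 2.1 and 5.1 are in force in Sections 5 and 6.

**Theorem 5.1 (Tracking).** *Let $\mu\in[-L,L]$ satisfy (1), and let $u$ solve (Rosen). For every $t\ge0$, with $\tau=\eta t/n$,*
$$\mathbb E\|x_t-u(\tau)\|^2\le e^{-2\mu\tau}\,\mathbb E\|x_0-u(0)\|^2+C\max(1,e^{-2\mu\tau})\,\varepsilon D(D+G\tau).$$

Since $\mu=-L$ is allowed, the theorem applies to every game. For small $\varepsilon$, play that starts close to a non-normalized GNE moves away from it at the speed of (Rosen). No rare event is needed. For $\mu>0$, taking $u$ constant gives a last-iterate bound.

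The next result is sharper. It needs only a small fixed value of $\theta$.

**Theorem 5.2 (Selection).** *Let $x^\star$ be a normalized equilibrium, and suppose (1) holds for $y=x^\star$ with some $\mu>0$. If $\theta\le c\,(\mu D/G)^2$, then for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|x_t-x^\star\|^2\le C\Big(\frac{d}{\beta\mu}+\frac{nD^2}{\eta\mu T}\Big).$$

The first term has the order of the stationary variance of the same rule for $F(x)=\mu x$ without constraints. With $\beta$ and $h$ tuned, a small mean squared distance $\epsilon D^2$ is reached after
$$T=\tilde O\big(n^2d^2\kappa^2\,(G/\mu D)^6\,\epsilon^{-2}\big)$$
rounds. Unequal error sizes $h^{(i)}$ reduce to a common $h$ by rescaling the blocks, which preserves normalized equilibria. So only the ratios of the precisions determine the selected point.

Both proofs are in Appendix B. The intuition is as follows. Without the gradient term, each revision preserves the uniform law on $\mathfrak C$. An isotropic walk with small steps that preserves volume is reflected along the normal to the boundary, and a normal vector is a common price.

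This holds only on average. At a given point, the push from the boundary need not be normal, and near corners the chain hardly moves. We bound both the mass near the boundary and the error in the reflection by the entropy that the chain dissipates. Adding a small multiple of the entropy to the squared distance then gives a Lyapunov function.

### 5.1 Comparison to the Noiseless Rule

If $h\to0$ with $\eta$ fixed, Algorithm 1 becomes projected gradient descent on the player's own feasible set, which is selfish. Small noise changes its behavior in two ways.

**Example 5.1 (Selection).** Let $\mathfrak C=\{x\ge0:x^{(1)}+x^{(2)}\le1\}$ and $\nu^{(i)}(x)=(x^{(i)}-1)^2/2$. Every complete split of the resource is a GNE, and the noiseless rule never leaves one. Algorithm 1 concentrates at $x^{(i)}=w^{(i)}/(w^{(1)}+w^{(2)})$. Shares are proportional to precisions.

**Example 5.2 (Escape).** In the game of Theorem 3.2, the noiseless rule never leaves $\mathcal T$. Algorithm 1 with equal precisions leaves it and concentrates at the variational equilibrium $(\frac12,\frac12,\frac12,\frac12)$.

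## 6 Relation to Regret Minimization

Sachs et al. (2024) bound each player's regret against its equilibrium action in strongly benign problems. For noisy play we bound the weighted sum of the regrets, in every game and against every feasible joint action.

**Theorem 6.1.** *For every $u\in\mathfrak C$ and $T\ge1$,*
$$\mathbb E\sum_{t<T}\sum_{i\in[n]}w^{(i)}\Big(\nu^{(i)}(x_t)-\nu^{(i)}(u^{(i)},x_t^{(-i)})\Big)\le\mathbb E\sum_{t<T}\langle F(x_t),x_t-u\rangle\le C\Big(\frac{nD^2}{\eta}+\varepsilon GDT\Big).$$

For large $T$, tuning gives $\tilde O\big((nd\kappa)^{1/3}GD\,T^{5/6}\big)$, with no constraint violation. The comparator may be a joint reallocation that no player can reach alone. This is what rules out the non-normalized equilibria.

Call $\pi$ a *long-run limit* if it is a weak limit of the averaged laws $\frac1T\sum_{t<T}\mathrm{Law}(x_t)$ along parameters with $\varepsilon\to0$ and $\eta T\to\infty$. Such limits exist by compactness.

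**Corollary 6.1.** *Let $\pi$ be a long-run limit.*

1. *In any game, if $\pi$ is a point mass, then that point is a normalized equilibrium.*
2. *In a monotone game, the mean of $\pi$ is a normalized equilibrium.*
3. *In a strictly monotone game, $\pi$ is the point mass at the unique normalized equilibrium.*

See Appendix C for both proofs.

## 7 Discussion and Future Work

**Other Noise Models.** Our theorems concern one logit rule with small steps. They make no claim about the limit $\beta\to\infty$ at fixed $\eta$, or about projected noisy gradient steps, which do not preserve volume. It is open which equilibria those rules select.

**Several Normalized Equilibria.** In non-monotone games, (Rosen) may cycle or have several attractors. Theorem 5.1 describes play over bounded times $\tau$. Ranking the attractors would require large deviation estimates.

**Rates and Simultaneous Moves.** We have not optimized the polynomial rates. Extending the selection theorem to simultaneous revisions is also open, because independent feasible moves need not be jointly feasible.

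## A Selfish Feasible Play: Missing Proofs

### A.1 One Resource

**Proof of Theorem 3.1.** In this proof, $D,G,L,\mu$ refer to $\mathcal Y$. Rescale the constraint so that the slack $\sigma(x)=b-\sum_i c^{(i)}(x^{(i)})$ is $1$-Lipschitz. For $s\ge0$, let
$$\mathcal S(s)=\prod_i\{z\in\mathcal Y^{(i)}:c^{(i)}(z)\le c^{(i)}(x_0^{(i)})+s\}.$$
Let $\bar x(s)$ be the unique solution of the variational inequality for $F$ on $\mathcal S(s)$. We use three facts.

(a) If $\sigma(\bar x(s))=0$, then $\bar x(s)$ is a GNE. Indeed, each player's feasible set is then contained in its factor of $\mathcal S(s)$.

(b) For $0<s\le s'$, we have $\mu\|\bar x(s)-\bar x(s')\|^2\le GD\log(s'/s)$. To see this, write $x=\bar x(s)$ and $x'=\bar x(s')$. Then $x\in\mathcal S(s')$ and $\tilde x=x_0+(s/s')(x'-x_0)\in\mathcal S(s)$. Strong monotonicity and the two variational inequalities give
$$\mu\|x-x'\|^2\le\langle F(x),x-x'\rangle\le\langle F(x),\tilde x-x'\rangle\le GD(1-s/s').$$

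(c) The step $x\mapsto\mathrm{Proj}_{\mathcal S(s)}(x-\mu L^{-2}F(x))$ contracts the distance to $\bar x(s)$ by the factor $\varrho=\sqrt{1-\mu^2/L^2}$. It acts player by player, and it is selfish for $x\in\mathcal S(s)$.

Suppose first that $\sigma(x_0)>0$. Start with $s=\sigma(x_0)/n$ and $e=D$. In round $t$:

1. If $e<\sigma(x_t)/4$, raise $s$ by the factor $\exp\big(\mu\sigma(x_t)^2/(16GD)\big)$ and reset $e=\sigma(x_t)/2$.
2. Take the step in (c) and multiply $e$ by $\varrho$.

By (b) and (c), the current point is always within $e$ of $\bar x(s)$. Since $s$ never decreases, all steps are selfish.

Before the first raise, $\mathcal S(s)\subseteq\mathfrak C$. After a raise in round $t$, and until the next one, all iterates are within $\sigma(x_t)/2$ of $\bar x(s)$. They are therefore within $\sigma(x_t)$ of $x_t$, and hence feasible.

For convergence, there are three cases.

- *Finitely many raises.* Then $x_t\to\bar x(s)$, and eventually $\sigma(x_t)\le4e\to0$. So (a) applies.
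- *Infinitely many raises, with $s\uparrow s_\infty<\infty$.* The slacks at the raises are square summable, so $e\to0$. By (b), $x_t\to\bar x(s_\infty)$. This point has zero slack, so (a) applies.
- *$s\to\infty$.* Eventually $\mathcal S(s)=\mathcal Y$. By (c), $x_t$ converges to the Nash equilibrium on $\mathcal Y$. The limit lies in $\mathfrak C$, so it is a GNE.

If $\sigma(x_0)=0$, iterate (c) on $\mathcal S(0)\subseteq\mathfrak C$, and restart as above once the slack is positive. If that never happens, then $x_t\to\bar x(0)$ and (a) applies. ∎

### A.2 Two Resources

**Proof of Theorem 3.2.** Take indices modulo 4. Set
$$a_i=x^{(i)}-x^{(i+2)},\qquad\sigma_i=1-x^{(i)}-x^{(i+2)},\qquad f(a,b)=a+10b-5-5ab,$$
and define
$$F_i(x)=f(a_i,a_{i+1})-120\sigma_i-60\sigma_{i+1},\qquad\nu^{(i)}(x)=\int_0^{x^{(i)}}F_i(z,x^{(-i)})\,dz.$$
Each loss is a cubic polynomial. It is quadratic in $x^{(i)}$, with second derivative $121-5a_{i+1}>0$.

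Write $X=a_1$ and $Y=a_2$, both in $[-1,1]$. Then
$$\begin{aligned}F_1-F_3&=2X+20Y,&F_1+F_3&=-10(1+XY)-240\sigma_1-120\sigma_2,\\F_2-F_4&=2Y-20X,&F_2+F_4&=-10(1-XY)-240\sigma_2-120\sigma_1.\end{aligned}\tag{2}$$

*Strong monotonicity.* Let dots denote derivatives in a direction $\dot x$. By (2),
$$\langle\dot F,\dot x\rangle=\dot X^2+\dot Y^2+5(X\dot Y+Y\dot X)(\dot\sigma_1-\dot\sigma_2)+30(\dot\sigma_1-\dot\sigma_2)^2+90(\dot\sigma_1+\dot\sigma_2)^2.$$
The mixed term has absolute value at most $\frac12(\dot X^2+\dot Y^2)+25(\dot\sigma_1-\dot\sigma_2)^2$. Hence, on all of $[0,1]^4$,
$$\langle\dot F,\dot x\rangle\ge\tfrac12(\dot X^2+\dot Y^2+\dot\sigma_1^2+\dot\sigma_2^2)=\|\dot x\|^2.$$

*Invariance.* Let $b_i=2x^{(i)}-1=a_i-\sigma_i$. On $[-1,1]^2$ we have $|\partial_af|\le6$ and $5\le\partial_bf\le15$. Since the slacks are nonnegative, $F_i\le f(b_i,b_{i+1})$ on $\mathfrak C$.

Call player $i$ *rich* if $x^{(i)}\ge4/5$, that is, $b_i\ge3/5$. At a point of $\mathcal T$, some but not all players are rich. So there is a rich player $i$ such that $i+1$ is not rich. For this player,
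$$F_i\le f(b_i,3/5)=1-2b_i\le-1/5.$$
A selfish step cannot decrease $x^{(i)}$, so the next point lies in $\mathcal T$.

*No equilibrium.* Suppose $x\in\mathcal T$ is a GNE. By cyclic symmetry, assume that player 1 is rich. If $\sigma_i>0$, then $F_i+F_{i+2}<0$ by (2), so one of these two players gains by increasing its action. Hence both slacks vanish, and
$$X\ge3/5,\qquad x^{(3)}=(1-X)/2,\qquad x^{(4)}=(1-Y)/2.$$
A player with a positive action can decrease it, so $x^{(i)}>0$ implies $F_i\le0$.

If $Y=1$, then $F_1=5-4X>0$, which is impossible. Thus $x^{(4)}>0$, and $F_4=10X-5+(5X-1)Y\le0$. This gives
$$Y\le-2+\frac3{5X-1}\le-\frac12.$$
The first inequality excludes $X=1$, since $Y\ge-1$. Thus $x^{(3)}>0$. But
$$F_3=-X-5-(10+5X)Y\ge\tfrac32X>0,$$
a contradiction.

Finally, the feasible intervals $[0,1-x^{(i+2)}]$ vary continuously with $x$. So the largest gain from a unilateral deviation is continuous. It is positive on the compact set $\mathcal T$, and therefore exceeds some $\epsilon_0>0$ there. ∎

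## B Noisy Feasible Play: Missing Proofs

Translate so that $\mathrm B(0,r)\subseteq\mathfrak C$. Set
$$\ell=3h\sqrt{d+\log(D/h)},\qquad s=4\ell/r,$$
so that $\theta=\kappa\sqrt n\,\beta G\ell$. Assumption 5.1 gives
$$\eta G\le h\le\ell/3,\qquad\ell\le\frac{\theta}{\beta G},\qquad sD\le\frac{4\theta}{\beta G},\qquad s\le4\theta\le\frac1{10}.\tag{3}$$
By convexity,
$$e^{-s}\mathfrak C+\mathrm B(0,3\ell)\subseteq\mathfrak C,\qquad e^{-2s}\mathfrak C+\mathrm B(0,2\ell)\subseteq e^{-s}\mathfrak C.\tag{4}$$
For a standard Gaussian $\xi\in\mathbb R^d$, the bound $\mathbb P(\|\xi\|>\sqrt d+a)\le e^{-a^2/2}$ gives
$$\mathbb P(\|h\xi\|>\ell)\le(h/D)^2.\tag{5}$$

### B.1 Technical Results

For a closed convex set $S\subseteq\mathbb R^k$ with nonempty interior, let $\Gamma_{z,S}$ be $\mathcal N(z,h^2\mathrm{Id})$ conditioned on $S$, and let $M_S(z)$ be its mean. The following facts are standard.

**Lemma B.1.**

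1. *$M_S$ is $1$-Lipschitz, and $\mathrm{KL}(\Gamma_{z',S}\|\Gamma_{z,S})\le\|z-z'\|^2/(2h^2)$.*
2. *The mean of any law $\rho$ is within $h\sqrt{2\,\mathrm{KL}(\rho\|\Gamma_{z,S})}$ of $M_S(z)$.*
3. *If $\mathcal N(z,h^2\mathrm{Id})$ gives $S$ mass at least $1-\zeta\ge1/2$, then $\|M_S(z)-z\|\le2h\sqrt\zeta$.*
4. *If $S$ is bounded, $x\in S$ and $U\sim\Gamma_{z,S}$, then $\mathbb E\langle U-z,U-x\rangle\le kh^2$. Consequently, $\mathbb E\|U-z\|^2\le\|x-z\|^2+2kh^2$.*

**Proof.** The laws $\Gamma_{z,S}$ form an exponential family with natural parameter $z/h^2$. By Brascamp and Lieb (1976), each has covariance at most $h^2\mathrm{Id}$. This bounds the Hessian of the log-partition function and gives Part 1. It also gives $\log\mathbb Ee^{\langle a,U-M_S(z)\rangle}\le h^2\|a\|^2/2$, and Part 2 follows from the variational formula for relative entropy.

For Part 3, apply Part 2 with $\mathbb R^k$ in place of $S$ and with $\rho=\Gamma_{z,S}$, using $-\log(1-\zeta)\le2\zeta$.

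For Part 4, the field $y\mapsto(y-x)e^{-\|y-z\|^2/(2h^2)}$ has nonnegative outward flux through the boundary of $S$. The divergence theorem gives the first claim. The second follows from $2\langle U-z,U-x\rangle\ge\|U-z\|^2-\|x-z\|^2$. ∎

**One round.** Fix $p\in\mathbb R^d$ with $\|p\|\le G$. We will use $p=0$ and $p=F(x^\star)$. Let $m$ be the probability measure on $\mathfrak C$ with density proportional to $e^{-\beta\langle p,x\rangle}$. Set
$$q=F-p,\qquad H(\rho)=\mathrm{KL}(\rho\|m).$$
Let the current point $X$ have law $\rho$ with $H(\rho)<\infty$, and let $\rho_+$ be the law after one round. With $\xi$ an independent standard Gaussian in $\mathbb R^d$, define
$$Z=X-\eta p+h\xi,\qquad Y_i=(X^{(-i)},Z^{(i)}),\qquad S_i=\mathcal X^{(i)}(X^{(-i)}),\qquad\Gamma_i=\Gamma_{Z^{(i)},S_i}.$$
Given $(X,\xi)$, the action that player $i$ would choose is
$$X_+^{(i)}\sim\Gamma_{Z^{(i)}-\eta q^{(i)}(X),\,S_i}.$$

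Let $\rho_i$ be the conditional law of $X^{(i)}$ given $Y_i$. Since $\eta=\beta h^2$, completing the square shows that $\rho_i=\Gamma_i$ when $\rho=m$. We measure the departure from this by
$$k_i=\mathrm{KL}(\rho_i\|\Gamma_i),\qquad I=\frac1{\beta\eta}\sum_i\mathbb Ek_i.$$
Finally, let $Q=\mathbb E\|q(X)\|^2$.

**Lemma B.2 (Entropy).** $\ \dfrac n\eta\big(H(\rho_+)-H(\rho)\big)\le\beta\,(Q/2-I)$.

**Proof.** Let $\bar m$ be the law of $(X^{(i)},Y_i)$ when $X\sim m$, and let $\bar m_Y$ be its second marginal. The kernel producing $Z^{(i)}$ from $X$ does not depend on $\rho$. So the chain rule gives
$$H(\rho)=\mathrm{KL}(\mathrm{Law}(Y_i)\|\bar m_Y)+\mathbb Ek_i.$$
By the chain rule, convexity and Lemma B.1(1),
$$\mathrm{KL}\big(\mathrm{Law}(X_+^{(i)},Y_i)\|\bar m\big)\le\mathrm{KL}(\mathrm{Law}(Y_i)\|\bar m_Y)+\frac{\beta\eta}2\,\mathbb E\|q^{(i)}(X)\|^2.$$
Discarding $Z^{(i)}$ shows that the left side is at least $H(\mathrm{Law}(X_+^{(i)},X^{(-i)}))$. Average over $i$ and use convexity of $H$. ∎

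The next lemma shows that mass cannot accumulate at the boundary, even in corners, unless $I$ is large.

**Lemma B.3 (Boundary layer).** *For every $v\in\mathfrak C$,*
$$\mathbb E\big[\mathbf 1\{X\notin e^{-2s}\mathfrak C\}\,\|X-v\|^2\big]\lesssim\theta\Big(\mathbb E\|X-v\|^2+\frac1{(\beta G)^2}+\frac{D^2}{G^2}I\Big).$$

**Proof.** *Step 1: moves of one player.* Let $f=\sqrt{d\rho/dm}$, and define $\bar f_i\ge0$ by
$$\bar f_i(Y_i)^2=\int f(\cdot,X^{(-i)})^2\,d\Gamma_i.$$
Then $\mathrm{Law}(Y_i)$ has density $\bar f_i^2$ with respect to $\bar m_Y$, and $d\rho_i/d\Gamma_i=f^2/\bar f_i^2$. Put
$$E_i(x)=\mathbb E_\xi\Big(f(x)-\bar f_i\big(x^{(-i)},\,x^{(i)}-\eta p^{(i)}+h\xi^{(i)}\big)\Big)^2,\qquad E=\sum_iE_i.$$
Relative entropy dominates squared Hellinger distance, so $k_i\ge\int(f/\bar f_i-1)^2d\Gamma_i$. Taking expectations and summing gives
$$\int E\,dm\le\beta\eta I.\tag{6}$$

Suppose $x,x'\in\operatorname{int}\mathfrak C$ differ only in block $i$, and $\|x-x'\|\le h$. The two Gaussian laws defining $E_i(x)$ and $E_i(x')$ have a common part of mass at least $1/2$. Integrate the inequality $(f(x)-f(x'))^2\le2(f(x)-\bar f_i)^2+2(f(x')-\bar f_i)^2$ over this part. We obtain
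$$(f(x)-f(x'))^2\le4E_i(x)+4E_i(x').\tag{7}$$

*Step 2: radial moves.* Write $x=e^{-y}\omega$ with $\omega\in\operatorname{bd}\mathfrak C$, and call $y=y(x)$ the depth of $x$. Let
$$\bar a=2s,\qquad N=\lceil\bar aD/h\rceil.$$
Then $24\kappa\le N\lesssim\kappa\ell/h$.

Let $0<a\le\bar a$ and $a\le y(x)\le1$. Pass from $x$ to $e^{-a/N}x$ by scaling one block at a time. Each of these $n$ moves has length at most $h$, and each intermediate point is within $aD/N\le h$ of $x$.

The gauge of $\mathfrak C$ is $(1/r)$-Lipschitz and is at least $e^{-1}$ at $x$. Along these moves it changes by at most $a/24$, so the depth changes by at most $a/4$. In particular, all intermediate points are interior.

The linear map from $x$ to any fixed intermediate point has Jacobian at least $e^{-d\bar a}\ge e^{-1}$. It changes the density of $m$ by a factor of at most $e^{\beta Gh}\le e$. By (7), Cauchy–Schwarz and a change of variables, for $a\le b\le1$,
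$$\int_{a\le y\le b}\big(f(e^{-a/N}x)-f(x)\big)^2dm\lesssim n\int_{a/2\le y\le2b}E\,dm.\tag{8}$$

*Step 3: an inequality on each ray.* Let $\bar y=1/(\beta GD)\le1/d$ and $J=\lfloor1/(16\theta)\rfloor\ge2$. By (3), $(J+1)\bar a\le\bar y$.

In the coordinates $(y,\omega)$, the density of $m$ depends on $y$ through $\exp(-d\cdot y-\beta e^{-y}\langle p,\omega\rangle)$. Hence, on $\{y\le\bar y\}$, the measure $m$ agrees up to a factor $e^{\pm2}$ with a product of Lebesgue measure in $y$ and a measure $\gamma$ in $\omega$.

For $\gamma$-almost every $\omega$, the function $\varphi(y)=f(e^{-y}\omega)$ lies in $L^2[0,\bar y]$. Fix such an $\omega$. Let $\Delta_a(y)=(\varphi(y+a/N)-\varphi(y))^2$, and let $P_{a,k}$ be the $L^2$ norm of $\varphi$ on $[ka,(k+1)a]$. Splitting a shift by $a$ into $N$ equal steps gives
$$|P_{a,k}-P_{a,k+1}|^2\le N^2\int_{ka}^{(k+2)a}\Delta_a.\tag{9}$$
Since $P_{2a,1}^2=P_{a,2}^2+P_{a,3}^2$, one of $P_{a,2},P_{a,3}$ is at most $P_{2a,1}/\sqrt2$. By (9),
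$$P_{a,1}\le\frac{P_{2a,1}}{\sqrt2}+2N\Big(\int_a^{4a}\Delta_a\Big)^{1/2}.$$
Take the $\ell_2$ norm over $a\in\mathcal A=\{\bar a/2,\bar a/4,\ldots\}$. Because $1/\sqrt2<1$, we may rearrange to get
$$\int_0^{\bar a}\varphi^2\lesssim P_{\bar a,1}^2+N^2\sum_{a\in\mathcal A}\int_a^{4a}\Delta_a.$$
Next compare $P_{\bar a,1}$ with $P_{\bar a,k}$, using (9) and Cauchy–Schwarz, and average over $k\in[J]$. This gives
$$\int_0^{\bar a}\varphi^2\lesssim\frac1J\int_0^{\bar y}\varphi^2+JN^2\int_{\bar a}^{\bar y}\Delta_{\bar a}+N^2\sum_{a\in\mathcal A}\int_a^{4a}\Delta_a.\tag{10}$$

*Step 4: integration.* Let $W(x)=\|x-v\|^2+(\beta G)^{-2}$, so $W\le2D^2$ on $\mathfrak C$. The part of a ray with $y\le\bar y$ has length at most $1/(\beta G)$. So $W$ varies along it by a bounded factor.

Multiply (10) by $W(\omega)$, integrate against $\gamma$, and apply (8). The shells $\{a/2\le y\le8a\}$, $a\in\mathcal A$, have bounded overlap. Together with (6), this yields
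$$\int_{y\le\bar a}W\,d\rho\lesssim\theta\int W\,d\rho+\frac{D^2nN^2}{\theta}\,\beta\eta I.$$
Finally, $nN^2\beta\eta\lesssim n\kappa^2\ell^2\beta^2=\theta^2/G^2$. ∎

We can now prove the Lyapunov inequality.

**Proposition B.1.** *There is an absolute constant $C_1$ with the following property. Define*
$$\lambda=C_1\frac{\sqrt\theta\,D}{\beta G},\qquad\Phi(\rho,u)=\tfrac12\mathbb E_{X\sim\rho}\|X-e^{-s}u\|^2+\lambda H(\rho).$$
*If $u\in\mathfrak C$ satisfies $\langle p,x-u\rangle\ge0$ for all $x\in\mathfrak C$, then*
$$\frac n\eta\big(\Phi(\rho_+,u)-\Phi(\rho,u)\big)\le-\mathbb E\langle q(X),X-u\rangle+\frac{Cd}\beta+C\sqrt\theta\Big(\frac GD\mathbb E\|X-u\|^2+\frac DGQ\Big).$$

**Proof.** Let $v=e^{-s}u$ and $K=e^{-s}\mathfrak C$. Collect the $n$ possible moves in $X_+=(X_+^{(i)})_{i\in[n]}$. This vector is used only in the analysis.

The squared distance is a sum over blocks. So $n$ times the change in the first term of $\Phi$ equals
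$$\mathcal D=\tfrac12\mathbb E\big[\|X_+-v\|^2-\|X-v\|^2\big]\le\mathbb E\langle X_+-X,Z-v\rangle+\tfrac12\mathbb E\|X_+-Z\|^2.$$
Put $R=X_+-Z+\eta q(X)$. By Lemma B.1(4) and (3), $\mathbb E\|R\|^2\le4dh^2$. Hence the last term above is $O(dh^2)$.

We split the first term according to the event $A=\{Z\in K\}$. Let
$$\Lambda=\mathbb E\big[\mathbf 1_{A^c}\|Z-v\|^2\big].$$

*Case $Z\notin K$.* By Lemma B.1(1), $\mathbb E[X_+^{(i)}\mid X,\xi]$ is within $\eta\|q^{(i)}(X)\|$ of the mean of $\Gamma_i$.

Since $\xi^{(-i)}$ is independent of $(X,\xi^{(i)})$, the law of $X^{(i)}$ given $(X^{(-i)},Z)$ is $\rho_i$. By Lemma B.1(2), its mean is within $h\sqrt{2k_i}$ of the mean of $\Gamma_i$.

The vector $\mathbf 1_{A^c}(Z-v)$ and the mean of $\Gamma_i$ are functions of $(X^{(-i)},Z)$. Summing over $i$ and using Cauchy–Schwarz and $h^2\beta\eta=\eta^2$, we get
$$\mathbb E\big[\mathbf 1_{A^c}\langle X_+-X,Z-v\rangle\big]\le\eta\sqrt\Lambda\,\big(\sqrt Q+\sqrt{2I}\big).$$

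*Case $Z\in K$.* Write $X_+-X=h\xi-\eta p+R-\eta q(X)$ and treat the four terms in turn.

- Conditionally on $X$, Lemma B.1(4) for the set $K\ni v$ gives $\mathbb E[\mathbf 1_A\langle h\xi,Z-v\rangle]\le dh^2$.
- On $A$, we have $\langle p,Z-v\rangle=e^{-s}\langle p,e^sZ-u\rangle\ge0$. So the second term contributes at most $0$.
- On $A\cap\{\|h\xi\|\le\ell\}$, the point $(Z^{(i)}-\eta q^{(i)}(X),X^{(-i)})$ is within $2\ell$ of $Z$. By (4), $S_i$ contains the ball of radius $\ell$ around $Z^{(i)}-\eta q^{(i)}(X)$. Lemma B.1(3) and (5) give $\|\mathbb E[R\mid X,\xi]\|\le2\sqrt n\,h^2/D$ on this event. Also, Cauchy–Schwarz gives $\mathbb E[\|R\|\mathbf 1\{\|h\xi\|>\ell\}]\le2\sqrt d\,h^2/D$. Since $\|Z-v\|\le D$ on $A$, the third term contributes $O(dh^2)$.
- Since $\mathbb E[Z\mid X]=X-\eta p$, the fourth term contributes at most $-\eta\,\mathbb E\langle q(X),X-v\rangle+2h^2+\eta\sqrt{\Lambda Q}$.

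Combining the two cases and using $h^2/\eta=1/\beta$,
$$\mathcal D/\eta\le-\mathbb E\langle q(X),X-v\rangle+O\Big(d/\beta+\sqrt{\Lambda(Q+I)}\Big).\tag{11}$$

It remains to bound $\Lambda$. By (4), $Z\notin K$ implies that $X\notin e^{-2s}\mathfrak C$ or $\|h\xi\|>\ell$. By (5), Lemma B.3 and (3),
$$\Lambda\lesssim\mathbb E\big[\mathbf 1\{X\notin e^{-2s}\mathfrak C\}\|X-v\|^2\big]+dh^2\lesssim\theta\Big(\mathbb E\|X-v\|^2+\frac1{(\beta G)^2}+\frac{D^2}{G^2}I\Big).$$
Now use $2\sqrt{ab}\le(G/D)a+(D/G)b$ and $\beta GD\ge1$. This gives
$$\sqrt{\Lambda(Q+I)}\lesssim\sqrt\theta\Big(\frac GD\mathbb E\|X-v\|^2+\frac1\beta+\frac DG(Q+I)\Big).$$
Insert this in (11). Since $\|u-v\|\le sD\le1/(\beta G)$, replacing $v$ by $u$ on the right side costs $O(1/\beta)$.

Finally, add $\lambda$ times the inequality of Lemma B.2. This adds $C_1\sqrt\theta\,(D/G)(Q/2-I)$ to the right side. For $C_1$ large enough, the total coefficient of $I$ is nonpositive, and the claim follows. ∎

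### B.2 Convergence Results

Let $\rho_t$ now denote the law of $x_t$. The density of $m$ with respect to the uniform law is at least $e^{-\beta GD}$. So $H(\rho_0)\le H_0+\beta GD\le2\beta GD$, and for all $u\in\mathfrak C$,
$$\Phi(\rho_0,u)\lesssim D^2,\qquad\Phi(\rho_t,u)\ge0.\tag{12}$$
By Lemma B.2, every $H(\rho_t)$ is finite.

**Proof of Theorem 5.1.** Take $p=0$. For every $u\in\mathfrak C$, Proposition B.1 gives
$$\frac n\eta\big(\Phi(\rho_{j+1},u)-\Phi(\rho_j,u)\big)\le-\mathbb E\langle F(x_j),x_j-u\rangle+O(\varepsilon GD).\tag{13}$$
Set
$$\delta=\eta/n,\qquad u_j=u(j\delta),\qquad a_j=\tfrac12\mathbb E\|x_j-u_j\|^2,\qquad b_j=\Phi(\rho_j,u_j).$$
By (3), we have $s\le\varepsilon$, $\ \delta G^2\le1/\beta\le\varepsilon GD$, and $2|\mu|\delta\le1$.

For $x\in\mathfrak C$, (Rosen) gives $-\langle\dot u,x-u\rangle\le\langle F(u),x-u\rangle$ at almost every time. Since $u$ is $G$-Lipschitz, integrating over $[j\delta,(j+1)\delta]$ gives
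$$\tfrac12\|x-e^{-s}u_{j+1}\|^2-\tfrac12\|x-e^{-s}u_j\|^2\le\delta\langle F(u_j),x-u_j\rangle+O(\delta\varepsilon GD).$$
Take $x=x_j$, take expectations, and add $\delta$ times (13) for $u=u_{j+1}$. Using $\|u_{j+1}-u_j\|\le\delta G$ and (1), we get
$$b_{j+1}\le b_j-2\mu\delta a_j+O(\delta\varepsilon GD).$$

For $j\le t$, Lemma B.2 gives $H(\rho_j)\le\beta GD+\beta G^2\tau/2$. Hence $|b_j-a_j|\lesssim B$, where $B=\varepsilon D(D+G\tau)$. Therefore
$$b_{j+1}\le(1-2\mu\delta)b_j+O\big(\delta(|\mu|B+\varepsilon GD)\big).$$
Iterate this inequality, using $(1-2\mu\delta)^t\le e^{-2\mu\tau}$ and
$$\delta\sum_{j<t}(1-2\mu\delta)^j\le\max(1,e^{-2\mu\tau})\min\Big(\tau,\frac1{2|\mu|}\Big).$$
We obtain $a_t\le e^{-2\mu\tau}a_0+O\big(\max(1,e^{-2\mu\tau})B\big)$. ∎

**Proof of Theorem 5.2.** Take $p=F(x^\star)$ and $u=x^\star$. The hypothesis of Proposition B.1 is then the definition of a normalized equilibrium. We have
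$$\langle q(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2,\qquad\|q(x)\|\le\frac GD\|x-x^\star\|.$$
Hence
$$\frac n\eta\big(\Phi(\rho_{t+1},x^\star)-\Phi(\rho_t,x^\star)\big)\le-\Big(\mu-2C\sqrt\theta\,\frac GD\Big)\mathbb E\|x_t-x^\star\|^2+\frac{Cd}\beta.$$
For $c$ small enough, the coefficient in parentheses is at least $\mu/2$. Sum over $t<T$ and use (12). ∎

## C Regret Bounds

**Proof of Theorem 6.1.** The first inequality is convexity of each loss in the player's own action. For the second, sum (13) over $j<T$ and use (12). ∎

**Proof of Corollary 6.1.** Divide the second inequality of Theorem 6.1 by $T$ and pass to the limit. Since $F$ is continuous,
$$\int\langle F(x),x-u\rangle\,d\pi(x)\le0\qquad\text{for all }u\in\mathfrak C.\tag{14}$$
For a point mass, (14) is the definition of a normalized equilibrium. This proves Part 1.

Suppose $F$ is monotone, and let $\bar x$ be the mean of $\pi$. Then (14) gives $\langle F(u),u-\bar x\rangle\ge0$ for all $u\in\mathfrak C$. Take $u=\bar x+\alpha(y-\bar x)$ with $y\in\mathfrak C$, divide by $\alpha$, and let $\alpha\downarrow0$. This proves Part 2.

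Suppose $F$ is strictly monotone, and let $x^\star$ be a normalized equilibrium. Then $\langle F(x),x-x^\star\rangle>0$ for all $x\in\mathfrak C\setminus\{x^\star\}$. Taking $u=x^\star$ in (14) proves Part 3. ∎
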